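# The ultimate convergence rate of the conjugate gradient algorithm for large systems with random errors in the residual recursion

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction. 2. The algorithm and the number $L_\varepsilon$. 3. Error analysis in the limit of large dimension. 4. The convergence of $r_i$. 5. The divergence of $r_i$ for the usual formulas. 6. Final comments. References.

## Abstract

Bollen showed that the recursive residuals $r_k$ of one version of the conjugate gradient algorithm tend to zero despite small round-off, about as fast as in steepest descent or faster. We determine their actual speed in a stochastic model. The product $Ap_i$ and the updated residual receive independent errors, uniformly distributed in balls. The other operations are exact and underflow is ignored. The matrices have large order, a limiting eigenvalue distribution $\mu$, and no eigenvalues beyond the ends of its support.

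We prove that, almost surely, all limit points of $\|r_k\|^{1/k}$ are close to the root $L$ of an explicit scalar equation. If only the update is perturbed, this holds for every such $\mu$ and every relative error level in $(0,1)$. If the product is perturbed too, it holds for small errors, with the update error at most a fixed multiple of the product error, when $\mu$ has a positive density on an interval.

As the errors tend to zero, $1/(1-L)$ is of order $\sqrt\kappa+\chi$. Here $\kappa$ is the condition number and $\chi$ is the mean of $\lambda_{\max}/\lambda$ over the eigenvalues. So the square-root acceleration lasts exactly when $\chi=O(\sqrt\kappa)$, and the order of Bollen's bound is attained with arbitrarily small errors.

We also show that with the usual Hestenes–Stiefel formulas, and nonzero update errors, $\|r_k\|\to\infty$ almost surely for every non-scalar positive definite matrix of order at least three, unless the first step terminates.

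*AMS classification:* 65F10, 65G50.

## 1. Introduction

### 1.1. Introduction

Round-off destroys the finite termination of the conjugate gradient method (cg) of Hestenes and Stiefel [9]. Bollen [3] therefore treated cg as an infinite iteration. He allowed any first direction $p_0$ (the independent start algorithm, iscg) and used the coefficients

$$a_i=\frac{(r_i,p_i)}{(p_i,Ap_i)},\qquad b_i=-\frac{(r_{i+1},Ap_i)}{(p_i,Ap_i)}.$$

He proved that if the machine precision is small compared with $\kappa^{-2}$, then the recursive residuals tend to zero linearly, with a factor at most close to $(\kappa-1)/(\kappa+1)$.

Later analyses give much faster convergence, in particular the Chebyshev factor

$$L_C=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

But they need a precision that increases with the number of steps [5], [7], [13]. They do not give the rate of the infinite iteration at a fixed precision. We find that rate for random errors in the recursion for $r_i$.

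Let the eigenvalues lie in $\Lambda=[\lambda_-,\lambda_+]$, with a limiting distribution $\mu$ whose support contains both endpoints. For $\rho>0$, let $m(\rho)$ be the largest $x>0$ and $M(\rho)$ the smallest $y>0$ such that

$$(1-\rho)x\le\lambda_-,\qquad \int\frac{\rho x\,d\mu(\lambda)}{\lambda-(1-\rho)x}\le1, \tag{1.1}$$

$$(1+\rho)y\ge\lambda_+,\qquad \int\frac{\rho y\,d\mu(\lambda)}{(1+\rho)y-\lambda}\le1. \tag{1.2}$$

An integrand with zero denominator is read as $+\infty$. Let $L_\varepsilon$ be the unique positive root of

$$L=(1+\varepsilon^2)\,\frac{M(L)-m(L)}{M(L)+m(L)}. \tag{1.3}$$

Our main result, theorem 4.6, states that for large order the ultimate convergence factor is close to

- $L_\varepsilon$, if the updated residuals have random relative errors of size $\varepsilon\in(0,1)$ and the products are exact;
- $L_0$, if the products have small random errors, the update errors are at most comparable, and $\mu$ has a positive density on $\Lambda$.

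The number $L_0$ depends neither on the start nor on the proportion of the two kinds of error. With $\chi=\lambda_+\int\lambda^{-1}d\mu$ it satisfies

$$\frac1{\chi+\sqrt\kappa}\le 1-L_0\le\min\Big\{\frac4\chi,\frac2{\sqrt\kappa}\Big\}. \tag{1.4}$$

Thus arbitrarily small random errors eventually remove the acceleration when small eigenvalues are numerous, and leave its order intact otherwise.

Bollen's choice of formulas is essential. For the algebraically equivalent formulas in common use, the same update errors make the residuals tend to infinity (theorem 5.1).

### 1.2. Summary

Chapter 2 gives the algorithm and the properties of $L_\varepsilon$. In chapter 3 we reduce the problem to stationary runs in a Hilbert space and derive a balance equation for an entropy. In chapter 4 we show that this balance forces an equilibrium, whose rate is given by (1.3). Chapter 5 treats the usual formulas. Earlier work and the limits of the results are discussed in chapter 6.

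### 1.3. Preliminary on the error model

The vectors $\zeta_i,\zeta_i'$ are independent and uniformly distributed in the unit ball of $\mathbb R^n$. The computed product is $Ap_i+\varepsilon_1\|p_i\|\zeta_i$. An updated residual $\tilde r$ is stored as $\tilde r+\varepsilon_2\|\tilde r\|\zeta_i'$. Each error is thus uniform over the set that a normwise error bound permits. All other operations are exact, and there is no underflow or overflow. We always assume

$$0\le\varepsilon_1\le\lambda_-/2,\qquad 0\le\varepsilon_2<1 .$$

Except in chapter 5, $A$ is the member of order $n$ of a sequence of symmetric matrices with the following property.

**Assumption A.** All spectra lie in $\Lambda=[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. As $n\to\infty$, the empirical eigenvalue distributions converge weakly to $\mu$, and $\lambda_-,\lambda_+\in\operatorname{supp}\mu$.

### 1.4. Notations and conventions

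We write

$$\kappa=\lambda_+/\lambda_-,\qquad \langle f\rangle=\int f\,d\mu,\qquad \chi=\lambda_+\langle1/\lambda\rangle,\qquad s=1+\varepsilon_2^2 .$$

For vectors $x,y$, the signed measure $[x,y]$ on $\Lambda$ is defined by $\int f\,d[x,y]=(x,f(A)y)$. The letters $c,C$ denote positive constants that may change from line to line.

Besides standard analysis and probability, we use two theorems.

*Carbery and Wright* [4]. If $Q\ge0$ is a nonzero polynomial of degree at most 4 and $\zeta$ is uniform in a convex body, then $\Pr(Q(\zeta)\le t\,\mathbb EQ(\zeta))\le Ct^{1/4}$, with an absolute constant $C$.

*Rakhmanov* [15]. If the support of a probability measure is a compact interval, and its absolutely continuous part has a density that is positive almost everywhere on it, then the diagonal and the off-diagonal entries of its Jacobi matrix converge.

## 2. The algorithm and the number $L_\varepsilon$

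### 2.1. The perturbed iscg algorithm

**Algorithm 2.1.** Take $r_0,p_0\ne0$. For $i\ge0$ compute

$$
\begin{aligned}
w_i&=Ap_i+\varepsilon_1\|p_i\|\zeta_i, & a_i&=(r_i,p_i)/(p_i,w_i),\\
\tilde r_{i+1}&=r_i-a_iw_i, & r_{i+1}&=\tilde r_{i+1}+\varepsilon_2\|\tilde r_{i+1}\|\zeta_i',\\
b_i&=-(r_{i+1},w_i)/(p_i,w_i), & p_{i+1}&=r_{i+1}+b_ip_i .
\end{aligned}\tag{2.1}
$$

The approximate solutions do not enter these recursions and are omitted. A start is called *regular* if $\tilde r_1\ne0$ almost surely. This can fail only if $r_0$ is a multiple of $Ap_0$. Ordinary cg is the case $p_0=r_0$. Put

$$\rho_i=\|r_{i+1}\|/\|r_i\|,\qquad P_i=\|p_i\|^2/\|r_i\|^2 .$$

We have $(p_i,w_i)\ge\frac12\lambda_-\|p_i\|^2$ and $\|w_i\|\le2\lambda_+\|p_i\|$. Hence $\|a_iw_i\|\le4\kappa\|r_i\|$ and $\|b_ip_i\|\le4\kappa\|r_{i+1}\|$. Since $\tilde r_{i+1}\perp p_i$, it follows that

$$\rho_i\le10\kappa,\qquad \frac{1-\varepsilon_2}{1+\varepsilon_2}\le P_{i+1}^{1/2}\le5\kappa. \tag{2.2}$$

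So $a_i$ and $b_i/\rho_i$ are bounded for $i\ge1$.

### 2.2. Algebraic properties of $L_\varepsilon$

**Lemma 2.2.** The functions $m$ and $M$ are continuous, with values in $\Lambda$. The first is nondecreasing and the second nonincreasing. Equation (1.3) has exactly one positive root, and $L_0\le L_\varepsilon\le(1+\varepsilon^2)L_0$.

*Proof.* The integrand in (1.1) increases strictly with $x$. The value $x=\lambda_-$ satisfies (1.1), and no $x>\lambda_+$ does. By monotone convergence there is a largest solution.

Put $t=1/\rho$ and $\beta=t/x$. Then (1.1) reads

$$1-t+\beta\lambda\ge0\ \text{ on }\Lambda,\qquad \langle(1-t+\beta\lambda)^{-1}\rangle\le1 .$$

This defines a convex set of pairs $(t,\beta)$ containing the origin. Its lower boundary $t/m(1/t)$ is convex, hence continuous for $t>0$. Moving towards the origin along a ray shows that a solution $x$ remains one when $\rho$ increases. For $M$ use $1+t-\beta\lambda$ in the same way.

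So $R=(M-m)/(M+m)$ is continuous, nonincreasing and less than 1. Its limit at $\rho=0$ is positive, by the first inequalities in (1.1) and (1.2). The assertions about the root of $L=(1+\varepsilon^2)R(L)$ follow. □

**Theorem 2.3.**

(i) $L_0\ge L_C$, with equality if and only if

$$\Big\langle\frac{\lambda}{\lambda-\lambda_-}\Big\rangle\le\frac1{L_C}\quad\text{and}\quad\Big\langle\frac{\lambda}{\lambda_+-\lambda}\Big\rangle\le\frac1{L_C}. \tag{2.3}$$

(ii) The bounds (1.4) hold.

(iii) $L_\varepsilon<1$ if and only if $\varepsilon^2(K-1)<2$, where $K=M(1)/m(1)$. Moreover $\chi/2\le K\le\chi$.

*Proof.* Let $L=L_0$. Then $L<1$ and

$$M(L)/m(L)=(1+L)/(1-L). \tag{2.4}$$

Put $\ell_-=(1-L)m(L)\le\lambda_-$ and $\ell_+=(1+L)M(L)\ge\lambda_+$. Then $((1+L)/(1-L))^2=\ell_+/\ell_-\ge\kappa$, so $L\ge L_C$. Equality holds exactly when $x=\lambda_-/(1-L_C)$ and $y=\lambda_+/(1+L_C)$ satisfy (1.1) and (1.2) with $\rho=L_C$. Rearranged, this is (2.3).

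We have $m(L)\le m(1)=\lambda_+/\chi$ and $M(L)\ge\lambda_+/2$. So (2.4) gives $1-L\le4/\chi$, while (i) gives $1-L\le2/\sqrt\kappa$. The number $x$ with $1/x=\langle1/\lambda\rangle+(1-L)/\lambda_-$ satisfies (1.1) for $\rho=L$. Hence (2.4) gives $1\le\chi(1-L)+\kappa(1-L)^2$, which implies the lower bound in (1.4).

Finally, $L_\varepsilon<1$ is equivalent to $(1+\varepsilon^2)R(1)<1$. Together with $\lambda_+/2\le M(1)\le\lambda_+$ this gives (iii). □

## 3. Error analysis in the limit of large dimension

### 3.1. Introduction

For large $n$ a new error is nearly orthogonal to everything computed before it, also after multiplication by a function of $A$. Its own spectral measure is nearly $\mu$. We first show that both properties may be taken as exact. We then analyse one step, and finally we compute the rate of a run in equilibrium.

### 3.2. Reduction to stationary runs

**Definition 3.1.** An *ideal run* consists of a self-adjoint operator $A$ on a real Hilbert space, with spectrum in $\Lambda$, and nonzero vectors $r_i,p_i,\zeta_i,\zeta_i'$ $(i\in\mathbb Z)$ satisfying (2.1). Each error vector $\zeta$ must satisfy

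$$[\zeta,\zeta]=\mu,\qquad [\zeta,x]=0\ \text{ for every vector $x$ that occurs before $\zeta$.}\tag{3.1}$$

The *record* of a run consists of the numbers $a_i,b_i,\rho_i$ and the measures $[x,y]$, where $x,y$ range over $r_i/\|r_i\|$, $p_i/\|r_i\|$, $\zeta_i$, $\zeta_i'$. A *stationary run* is a random ideal run whose record has a law invariant under $i\mapsto i+1$.

By (2.2), records lie in a compact metrizable space, with weak convergence in each coordinate. The measures in a limit of records again come from vectors in a Hilbert space. To see this, complete the formal sums $\sum f_x(A)x$ in the inner product given by the measures.

**Lemma 3.2.** Fix $\varepsilon_1,\varepsilon_2$, not both zero. Let $J$ be an open interval containing $\mathbb E\log\rho_0$ for every stationary run. Then for all large $n$ and every regular start, algorithm 2.1 almost surely never terminates, and all limit points of $k^{-1}\log\|r_k\|$ lie in the closure of $J$.

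*Proof. Part I.* We show that for large $n$, every regular start and every $i\ge1$,

$$\Pr(\rho_i\le t)\le Ct^{1/2}. \tag{3.2}$$

Here the constants may depend on $\mu,\varepsilon_1,\varepsilon_2$. By the Carbery–Wright inequality it suffices to bound $\rho_i^2$ below by $cQ$, where $Q\ge0$ is a polynomial of degree at most 4 in one error vector, with conditional mean at least $c$.

If $\varepsilon_1>0$, take $Q=\operatorname{dist}(w_i,\mathbb Rr_i)^2/\|p_i\|^2$. Its mean over $\zeta_i$ is at least $\varepsilon_1^2(n-1)/(n+2)$. Also $\|\tilde r_{i+1}\|/\|r_i\|\ge\operatorname{dist}(w_i,\mathbb Rr_i)/\|w_i\|$.

If $\varepsilon_1=0$, scale so that $\|\tilde r_i\|=1$, and let $e$ be the unit vector along $Ap_{i-1}$. Take for $Q$ the Gram determinant of $r_i,Ar_i,e$, as a polynomial in $\zeta_{i-1}'$. Since $\tilde r_{i+1}-r_i\in\operatorname{span}(Ar_i,e)$, we have $Q\le C\rho_i^2$. As $n\to\infty$, the error adds $\varepsilon_2^2$ times the moment matrix of $\mu$ to the Gram matrix of $\tilde r_i,A\tilde r_i$. All other changes in the $3\times3$ Gram matrix tend to zero in probability, uniformly in the past. So the mean of $Q$ is at least $\varepsilon_2^4(\langle\lambda^2\rangle-\langle\lambda\rangle^2)-o(1)$, and the variance of $\mu$ is positive.

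*Part II.* We claim that for all sufficiently large $k$ and $n$, and every regular start,

$$k^{-1}\sum_{i=1}^k\mathbb E\log\rho_i\in J. \tag{3.3}$$

Otherwise take counterexamples with $k,n\to\infty$. In each, shift the record by a uniformly random index in $\{1,\dots,k\}$, with zeros for the entries before step 1. A subsequence of these laws converges to a shift-invariant law.

By (3.2), all $\rho_i$ are positive in the limit, so (2.1) holds there. For continuous $f$ and bounded $x$ independent of $\zeta$, we have $(\zeta,f(A)\zeta)\to\langle f\rangle$ and $(\zeta,f(A)x)\to0$ in probability. So (3.1) holds too, and the limit is a stationary run. By (2.2) and (3.2), the left side of (3.3) converges to its $\mathbb E\log\rho_0$. This is a contradiction.

*Part III.* Fix such a $k$, and let $Y_j$ be the average of $\log\rho_i$ over $jk<i\le(j+1)k$. Given the computation up to $(r_{jk},p_{jk})$, the mean of $Y_j$ lies in $J$ and its variance is uniformly bounded. Apply the strong law for martingale differences, separately to even and odd $j$. □

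### 3.3. One step of an ideal run

Put $\theta_i=b_i/\rho_i^2$. In exact cg this number is 1.

**Lemma 3.3.** In an ideal run,

$$(r_{i+1},p_i)=0,\qquad (r_i,p_i)=\|r_i\|^2,\qquad P_{i+1}=1+\theta_ib_iP_i, \tag{3.4}$$

$$(\tilde r_{i+1},r_i)=\varepsilon_1^2a_ia_{i-1}b_{i-1}\|p_{i-1}\|^2, \tag{3.5}$$

$$\theta_i=\frac1s-\frac{\varepsilon_1^2a_ia_{i-1}P_{i-1}\theta_{i-1}}{\rho_i^2}. \tag{3.6}$$

Moreover $c\le a_i\le C$ and $|b_i|\le C\rho_i$, with constants depending only on $\Lambda$.

*Proof.* Both $\tilde r_{i+1}$ and $\zeta_i'$ are orthogonal to $p_i$, which gives (3.4). Thus $P_i\ge1$ and $a_i=\|r_i\|^2/(p_i,Ap_i)$. The bounds now follow from section 2.1.

From $r_i=p_i-b_{i-1}p_{i-1}$ we obtain

$$(\tilde r_{i+1},r_i)=-b_{i-1}(\tilde r_{i+1},p_{i-1})=a_ib_{i-1}(p_i,Ap_{i-1}).$$

Now $(p_i,w_{i-1})=0$ and $(p_i,\zeta_{i-1})=-\varepsilon_1a_{i-1}\|p_{i-1}\|$. This proves (3.5). Finally,

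$$b_i=(\tilde r_{i+1},\tilde r_{i+1}-r_i)/\|r_i\|^2,\qquad \|r_{i+1}\|^2=s\|\tilde r_{i+1}\|^2,$$

and (3.6) follows. □

The total error of step $i$ is $\xi_i=r_{i+1}-r_i+a_iAp_i$. It satisfies

$$[\xi_i,\xi_i]=\sigma_i\mu,\qquad \sigma_i=(\varepsilon_1^2a_i^2P_i+\varepsilon_2^2\rho_i^2/s)\|r_i\|^2. \tag{3.7}$$

Consider the $2\times2$ matrix of measures $[x,y]$ with $x,y\in\{r_i,p_i\}$. Let $G_i(\lambda)$ be the density of its absolutely continuous part with respect to $\mu$, with diagonal entries $G_i^{rr},G_i^{pp}$. By (3.1),

$$G_{i+1}=T_i(G_i+\sigma_ie_1e_1^T)T_i^T,\qquad T_i=\begin{pmatrix}1&-a_i\lambda\\1&b_i-a_i\lambda\end{pmatrix}. \tag{3.8}$$

Consequently

$$\det G_{i+1}=b_i^2(\det G_i+\sigma_iG_i^{pp}),\qquad G_i^{pp}\ge\sigma_{i-1}. \tag{3.9}$$

When errors are present, put

$$v_i=\det G_i/G_i^{pp},\qquad g_i=\langle\log(1+\sigma_i/v_i)\rangle .$$

Since $v_i=\min_t\,(1,t)G_i(1,t)^T$, any continuous functions $\psi,\varphi$ satisfy

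$$\langle\psi^2v_i\rangle\le\|\psi(A)r_i+\varphi(A)p_i\|^2. \tag{3.10}$$

**Lemma 3.4 (balance).** If $\varepsilon_1,\varepsilon_2$ are not both zero, then every stationary run with $\frac12\le\theta_i\le2$ satisfies

$$\mathbb Eg_0=-2\,\mathbb E\log\theta_0. \tag{3.11}$$

*Proof.* Define the entropy $S_i=\langle\log\det G_i\rangle-4\log\|r_i\|$. Jensen's inequality gives $S_i\le\log P_i$.

By (3.8), $G_{i+1}^{rr}\ge\sigma_i+\sigma_{i-1}(1-a_i\lambda)^2$. Hence

$$\rho_i^2\ge\varepsilon_1^2a_i^2+\frac{\varepsilon_2^2}{s}\min_a\langle(1-a\lambda)^2\rangle, \tag{3.12}$$

which is bounded away from zero. Since $\det G_{i+1}\ge b_i^2\sigma_i\sigma_{i-1}$, the entropy is also bounded below. By (3.9),

$$S_{i+1}-S_i=g_i+2\log\theta_i .$$

The left side has mean zero. □

So the errors increase the entropy, and the shortfall of $b_i$ from $\rho_i^2$ removes the same amount on average.

### 3.4. Runs in equilibrium

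In this section $\varepsilon_1=0$, and $\varepsilon_2=0$ is allowed. Then $\theta_i=1/s$. Put $U_i=P_i-1$, so that $U_{i+1}=b_iP_i/s>0$.

By lemma 3.3 the vectors $r_i-p_i/P_i$ and $r_i-a_iAp_i$ are orthogonal. Their squared norms are $\|r_i\|^2U_i/P_i$ and $\|r_i\|^2b_i$. Let $u_i$ be their shortest convex combination. It has the form $r_i+\varphi(A)p_i$, and

$$\frac{\|r_i\|^2}{\|u_i\|^2}=\frac{P_i}{U_i}+\frac1{b_i}=\frac1{b_i}\Big(1+s\frac{U_{i+1}}{U_i}\Big). \tag{3.13}$$

**Definition 3.5.** The run is *in equilibrium* if $P_i$ is independent of $i$ and, for all $i$,

$$[u_i,p_i]=0,\qquad [u_i,u_i]=\|u_i\|^2\mu .$$

**Lemma 3.6.** In equilibrium, $\rho_i=L_{\varepsilon_2}$ for all $i$.

*Proof.* Since $P$ is constant, so are $b=sU/P$ and $\rho=\sqrt{sb}$. Put

$$\tau=\rho/s,\qquad \beta=\frac b{1+s},\qquad f_i(\lambda)=\frac{1+b-a_i\lambda}{1+s}.$$

Then $\tau<1$, $P=1/(1-\tau^2)$, $b=\rho\tau$ and $\|u_i\|^2=\beta\|r_i\|^2$. The weights in $u_i$ are $s/(1+s)$ and $1/(1+s)$, so $u_i=r_i-p_i+f_i(A)p_i$. Therefore

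$$bp_{i-1}=f_i(A)p_i-u_i,\qquad p_{i+1}=sf_i(A)p_i+u_i+\xi_i .$$

Also $\|u_i\|^2+\sigma_i=s^2\|u_i\|^2$.

Let $\Pi_i=[p_i,p_i]/\|r_i\|^2$. Using these relations at steps $i$ and $i+1$ to compute $[p_{i+1},p_{i+1}]$, $[p_i,p_i]$ and $[p_i,p_{i+1}]$, we find

$$\tau^2\Pi_{i+1}=f_i^2\Pi_i+\beta\mu,\qquad \tau^2\Pi_i=f_{i+1}^2\Pi_{i+1}+\beta\mu,\qquad f_i\Pi_i=f_{i+1}\Pi_{i+1}.$$

Thus $(\tau^2-f_if_{i+1})\Pi_j=\beta\mu$ for $j=i,i+1$. Multiplying the third identity by $\tau^2-f_if_{i+1}$ gives $f_i\mu=f_{i+1}\mu$. So $a_i=a$ is constant, and, dropping indices,

$$(\tau^2-f^2)\Pi=\beta\mu. \tag{3.14}$$

Put $x=(1-\tau)/a$, $y=(1+\tau)/a$, $\ell_-=(1-\rho)x$ and $\ell_+=(1+\rho)y$. Then

$$\tau-f=\frac{a(\lambda-\ell_-)}{1+s},\qquad \tau+f=\frac{a(\ell_+-\lambda)}{1+s}.$$

By (3.14), $\mu$ is carried by $(\ell_-,\ell_+)$. Hence $\ell_-\le\lambda_-$ and $\ell_+\ge\lambda_+$. Furthermore $\Pi$ equals $\beta\mu/(\tau^2-f^2)$, apart from possible atoms at $\ell_\pm$.

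We know that $\int d\Pi=P$ and $\int f\,d\Pi=P-1$. So $\int(\tau\pm f)\,d\Pi=\tau/(1\mp\tau)$. Inserting the form of $\Pi$ yields

$$\Big\langle\frac{\rho x}{\lambda-\ell_-}\Big\rangle+2(1-\tau)\Pi\{\ell_-\}=1,\qquad \Big\langle\frac{\rho y}{\ell_+-\lambda}\Big\rangle+2(1+\tau)\Pi\{\ell_+\}=1 .$$

An atom at $\ell_-$ is possible only if $\ell_-=\lambda_-$. So $x$ satisfies (1.1), with equality in at least one of its two conditions. This means $x=m(\rho)$. Likewise $y=M(\rho)$. Since $\rho=s\tau=s(y-x)/(y+x)$, we obtain (1.3). □

## 4. The convergence of $r_i$

### 4.1. Introduction

We now show that the balance (3.11) forces equilibrium. For errors in the update alone, this follows from two convexity inequalities. Errors in the product are harder, because by (3.6) their effect on $\theta_i$ is delayed and is large when $\rho_i$ is small. We first show that small values of $\rho_i$ contribute little. We then show that the delay has no effect in the limit of small errors.

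### 4.2. Errors in the update

**Theorem 4.1.** If $\varepsilon_1=0<\varepsilon_2$, then every stationary run is almost surely in equilibrium.

*Proof.* Here $\sigma_i=\varepsilon_2^2b_i\|r_i\|^2$. Jensen's inequality, (3.10), (3.13) and the weighted arithmetic–geometric mean inequality give

$$
\begin{aligned}
g_i&\ge\log\Big(1+\frac{\sigma_i}{\langle v_i\rangle}\Big)\ge\log\Big(1+\frac{\sigma_i}{\|u_i\|^2}\Big)\\
&=\log s+\log\Big(1+\varepsilon_2^2\frac{U_{i+1}}{U_i}\Big)\ge2\log s+\frac{\varepsilon_2^2}{s}\log\frac{U_{i+1}}{U_i}.
\end{aligned}
$$

By (2.2) and (3.12), $\log U_i$ is bounded, so the last expression has mean $2\log s$. By (3.11), so has $g_i$. All three inequalities are therefore equalities almost surely.

The last gives $U_{i+1}=U_i$. The first two give $v_i=\|u_i\|^2$ $\mu$-almost everywhere. The measure $[u_i,u_i]$ dominates $v_i\mu$ and has the same mass, so the two coincide. In particular $u_i$ attains the pointwise minimum defining $v_i$, and so the density of $[u_i,p_i]$ vanishes. By the Cauchy–Schwarz inequality that measure has no singular part. □

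### 4.3. Errors in the product

Throughout this section $\mu$ has a density that is positive almost everywhere on $\Lambda$. We assume $\varepsilon_1>0$ and $\varepsilon_2\le D\varepsilon_1$, with $D$ fixed. Constants depend only on $\mu$ and $D$, unless indicated.

Fix $i$. For $k\le i$, the error $\xi_k$ enters $r_{i+1}$ through the polynomial $h_k=e_1^TT_i\cdots T_ke_1$. From (3.8),

$$h_i=1,\qquad h_{i-1}=1-a_i\lambda,\qquad h_{k-1}=(1+b_k-a_k\lambda)h_k-b_kh_{k+1}\quad(k<i). \tag{4.1}$$

**Lemma 4.2.** For every $H>0$ there are an integer $N$ and $\delta>0$ such that the following holds for all sufficiently small $\varepsilon_1$, in every ideal run and for every $i$. Let $j=j(i)$ be the largest index in $[i-N,i-1]$ with $\rho_j\le\delta$, or $j=i-N$ if there is none. Then

$$K_i:=\sum_{k=j}^i\sigma_kh_k^2\quad\text{satisfies}\quad\langle K_i^{1/2}\rangle^2\ge H\varepsilon_1^2\|r_i\|^2. \tag{4.2}$$

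*Proof.* By (3.7), $\sigma_k\ge c\varepsilon_1^2\|r_k\|^2$. By (3.12), $\rho_k\ge c\varepsilon_1$, so $|\theta_k|\le C/\varepsilon_1$.

Suppose first that $\rho_k>\delta$ for $i-N\le k<i$. By (3.6), $|\theta_k-1|\le\varepsilon_2^2+C\varepsilon_1/\delta^2\le1/(2N)$ for these $k$, if $\varepsilon_1$ is small. In particular $b_k>0$. The scaling

$$\phi_k^2=\frac{a_k}{a_i}\,\frac{h_k^2}{b_k\cdots b_{i-1}}\le C\,\frac{\|r_k\|^2}{\|r_i\|^2}\,h_k^2$$

turns (4.1) into a symmetric three-term recursion with bounded coefficients. So $\phi_i,\dots,\phi_{i-N}$ are orthonormal for a probability measure $\nu$ on a fixed interval $[-B,B]\supset\Lambda$.

Every polynomial $f$ of degree at most $N$ then satisfies $f(\lambda)^2\le\sum_k\phi_k(\lambda)^2\int f^2d\nu$. Take $N$ even and $f(x)=(1-(x-\lambda)^2/4B^2)^{N/2}$. We get

$$\Big\langle 1\Big/\sum_k\phi_k^2\Big\rangle\le\sup_{|x|\le B}\big\langle(1-(x-\lambda)^2/4B^2)^N\big\rangle .$$

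The right side tends to zero as $N\to\infty$, since $\mu$ has no atoms. Jensen's inequality gives $\langle K_i^{1/2}\rangle^2\ge1/\langle1/K_i\rangle$. So (4.2) holds for an $N$ that depends on $H$ but not on $\delta$.

Suppose next that $\rho_j\le\delta$. By (2.2), $\|r_j\|\ge c(N)\|r_i\|/\delta$. The polynomial $h_j$ has degree at most $N$ and leading coefficient $\pm a_{j+1}\cdots a_i$. Hence $\langle|h_j|\rangle\ge c(N)$. The single term $k=j$ now gives (4.2), if $\delta$ is small. □

**Lemma 4.3.** Consider a sequence of stationary runs with $\varepsilon_1\to0$. Then $\theta_i\to1$ uniformly, and the variables $\rho_0^{-2}$ are uniformly integrable.

*Proof.* Since $K_i\le G_{i+1}^{rr}$, (4.2) gives $\rho_i^2\ge H\varepsilon_1^2$. So $|\theta_i-1|\le\varepsilon_2^2+(C/H)|\theta_{i-1}|$. As $\sup_i|\theta_i|$ is finite and $H$ is arbitrary, $\theta_i\to1$ uniformly. For small $\varepsilon_1$, (3.6) then gives

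$$0\le-\log\theta_i\le C\varepsilon_1^2\rho_i^{-2}. \tag{4.3}$$

Let $\hat G=T_i\cdots T_jG_jT_j^T\cdots T_i^T$, with $j=j(i)$. The matrix $G_{i+1}-\hat G$ is positive semidefinite, with first diagonal entry $K_i$. Schur complements are monotone, so

$$\frac{\det\hat G}{\det G_{i+1}}\le\frac{\hat G^{rr}}{G_{i+1}^{rr}}=1-\frac{K_i}{G_{i+1}^{rr}} .$$

By (3.9), the Cauchy–Schwarz inequality and (4.2),

$$\sum_{k=j(i)}^ig_k=\Big\langle\log\frac{\det G_{i+1}}{\det\hat G}\Big\rangle\ge\Big\langle\frac{K_i}{G_{i+1}^{rr}}\Big\rangle\ge\frac{H\varepsilon_1^2}{\rho_i^2}.$$

Sum this over those $i$ in a long interval for which $\rho_i\le\delta$. Each $k$ lies in at most two of the corresponding windows $[j(i),i]$. Stationarity, (3.11) and (4.3) give

$$H\,\mathbb E[\rho_0^{-2};\rho_0\le\delta]\le2\varepsilon_1^{-2}\,\mathbb Eg_0\le C\,\mathbb E\rho_0^{-2},$$

where $C$ does not depend on $H$. Each expectation is finite by (3.12). Taking $H=2C$ shows that $\mathbb E\rho_0^{-2}$ stays bounded. Taking $H$ large then gives uniform integrability. □

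The next lemma concerns runs without errors. Put

$$F_i=\|r_i\|^2\sup_{\psi,\varphi}\big\{2\langle\psi\rangle-\|\psi(A)r_i+\varphi(A)p_i\|^2\big\}, \tag{4.4}$$

where $\psi,\varphi$ range over the continuous functions on $\Lambda$.

**Lemma 4.4.** If a stationary run without errors has $F_0<\infty$ almost surely, then almost surely $a_i,b_i,P_i$ do not depend on $i$.

*Proof. Part I.* By homogeneity, $\|r_i\|^2\langle\psi\rangle^2\le F_i\|\psi(A)r_i+\varphi(A)p_i\|^2$. By approximation this extends to bounded Borel functions.

Where $G_i$ is singular, choose for $(\psi,\varphi)$ a measurable unit null vector, with $\psi>0$ whenever possible. Set it to zero elsewhere, and on a $\mu$-null set carrying the singular parts. Then $\langle\psi\rangle=0$. So, almost everywhere, a singular $G_i$ is a positive multiple of $e_1e_1^T$. But then (3.8) makes $G_{i+1}$ singular and not of that form. Hence every $G_i$ is nonsingular almost everywhere.

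*Part II.* The unit vectors $q_i=(-1)^ir_i/\|r_i\|$ satisfy $(q_i,q_{i+1})=0$ and

$$Aq_i=\beta_{i+1}q_{i+1}+\alpha_iq_i+\beta_iq_{i-1},\qquad \beta_{i+1}=\frac{\rho_i}{a_i},\quad \alpha_i=\frac1{a_i}+\beta_i^2a_{i-1}.$$

Let $\mathcal J$ be the bounded Jacobi matrix with diagonal $\alpha_1,\alpha_2,\dots$ and off-diagonal $\beta_2,\beta_3,\dots$. Let $\nu$ be its spectral measure. For $\operatorname{Im}z>0$ put $t_0=1$ and $(t_1,t_2,\dots)^T=-\beta_1(\mathcal J-z)^{-1}e_1$. Then

$$zt_i=\beta_{i+1}t_{i+1}+\alpha_it_i+\beta_it_{i-1}\quad(i\ge1),\qquad t_1=-\beta_1\int\frac{d\nu(x)}{x-z}.$$

The vectors $\omega_i=\beta_i(t_{i-1}q_i-t_iq_{i-1})$ satisfy $\omega_{i+1}-\omega_i=t_i(A-z)q_i$. Write $R_z=(A-z)^{-1}$ and extend the inner product bilinearly. Then

$$(\omega_{i+1},R_z\omega_{i+1})-(\omega_i,R_z\omega_i)=t_i(q_i,\omega_{i+1}+\omega_i)=\beta_it_{i-1}t_i-\beta_{i+1}t_it_{i+1}.$$

So $(\omega_i,R_z\omega_i)+\beta_it_{i-1}t_i$ does not depend on $i$. It tends to zero, because $t_i\to0$. Therefore $t=t_1(z)$ solves the quadratic equation

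$$\beta_1\big(q_1-tq_0,\,R_z(q_1-tq_0)\big)+t=0. \tag{4.5}$$

For almost every $x\in\Lambda$, all terms have finite limits as $z\to x+i0$. If the limit of $t$ were real, the imaginary part of (4.5) would show that the density matrix of the pair $(q_0,q_1)$ is singular at $x$. Since $r_1=r_0-a_0Ap_0$, this contradicts part I. So $\nu$ has positive density almost everywhere on $\Lambda$.

For real $z<\lambda_-$, the left side of (4.5) is a convex real quadratic in $t$. Its minimum increases strictly with $z$ and is negative for $z$ near $-\infty$. So there is an $\ell\le\lambda_-$ such that the roots are real and distinct for $z<\ell$, and nonreal for $\ell<z<\lambda_-$. Simple roots depend analytically on $z$. By Stieltjes inversion, $\nu$ has no mass below $\ell$ and has positive density on $(\ell,\lambda_-)$. The same argument, with the maximum, applies to the right of $\Lambda$.

Thus the support of $\nu$ is an interval, on which its density is positive almost everywhere. By Rakhmanov's theorem, $\alpha_i$ and $\beta_i$ converge.

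*Part III.* An almost surely convergent stationary sequence is constant. So $\alpha_i=\alpha$ and $\beta_i=\beta$. The recursion $a_i=1/(\alpha-\beta^2a_{i-1})$ makes the bounded sequence $a_i$ monotone, hence constant. Then $b_i=\beta^2a^2$ is constant. The same argument applies to $P_{i+1}=1+bP_i$. □

**Theorem 4.5.** For every sequence of stationary runs with $\varepsilon_1\to0$, we have $\mathbb E\log\rho_0\to\log L_0$.

*Proof.* Passing to a subsequence, assume that $\varepsilon_2/\varepsilon_1\to d$ and that the laws of the records converge. By Skorokhod's theorem we may assume almost sure convergence. By lemma 4.3, the limit has $\rho_i>0$, so it is a stationary run without errors. Normalize $\|r_0\|=1$.

The inequalities $\log(1+\sigma/v)\ge\sigma/(v+\sigma)\ge\sigma(2\psi-\psi^2(v+\sigma))$ and (3.10) give

$$g_0\ge\sigma_0\big\{2\langle\psi\rangle-\|\psi(A)r_0+\varphi(A)p_0\|^2-\sigma_0\langle\psi^2\rangle\big\}.$$

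By (3.7), $\sigma_0/\varepsilon_1^2\to\Sigma:=a_0^2P_0+d^2b_0>0$. So $\liminf g_0/\varepsilon_1^2\ge\Sigma F_0$.

Divide (3.11) by $\varepsilon_1^2$. Use Fatou's lemma on the left, and (3.6), (4.3) and lemma 4.3 on the right. For the limit run we obtain

$$\mathbb E[\Sigma F_0]\le2\,\mathbb E\big[d^2+a_0a_{-1}P_{-1}/b_0\big]<\infty .$$

By lemma 4.4 the coefficients do not depend on $i$. So the right side equals $\mathbb E[2\Sigma/b_0]$.

In (4.4) choose $\psi$ constant and $\varphi$ linear so that $\psi r_0+\varphi(A)p_0=u_0/\|u_0\|^2$. By (3.13) this gives the value $1/\|u_0\|^2=2/b_0$. Hence $F_0=2/b_0$ almost surely, and this choice attains the supremum. Its first variation vanishes:

$$\big(u_0,\psi(A)r_0+\varphi(A)p_0\big)=\|u_0\|^2\langle\psi\rangle\qquad\text{for all }\psi,\varphi .$$

So $[u_0,p_0]=0$ and $[u_0,u_0]=[u_0,r_0]=\|u_0\|^2\mu$. By stationarity the limit run is in equilibrium, and lemma 3.6 gives $\rho_0=L_0$. The expectations of $\log\rho_0$ converge by lemma 4.3. □

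### 4.4. The ultimate rate

We can now state the main result.

**Theorem 4.6.** Let assumption A hold and let $\eta>0$.

(i) Suppose $\varepsilon_1=0$ and $0<\varepsilon_2<1$, and put $L=L_{\varepsilon_2}$. For all sufficiently large $n$ and every regular start, algorithm 2.1 satisfies, with probability one,

$$L-\eta\le\liminf_{k\to\infty}\|r_k\|^{1/k}\le\limsup_{k\to\infty}\|r_k\|^{1/k}\le L+\eta. \tag{4.6}$$

(ii) Suppose $\mu$ has a density that is positive almost everywhere on $\Lambda$, and let $D\ge0$. There is an $\varepsilon_0>0$ with the following property. If $0<\varepsilon_1\le\varepsilon_0$ and $0\le\varepsilon_2\le D\varepsilon_1$, then for all sufficiently large $n$ and every regular start, (4.6) holds with probability one and $L=L_0$.

In both cases the lower bound on $n$ may depend on $\varepsilon_1,\varepsilon_2$, but not on the start.

*Proof.* Apply lemma 3.2 with a small interval $J$ about $\log L$. Its hypothesis follows from theorem 4.1 and lemma 3.6 in case (i), and from theorem 4.5 in case (ii). □

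**Remark 4.7.** Let $A$ be the finite difference Laplacian on a cubic grid of unit mesh in dimension $d$, plus a fixed positive multiple of the identity. Part (ii) applies as the grid grows. For large $\kappa$, the number $\chi$ is of order $\sqrt\kappa$, $\log\kappa$ and $1$ for $d=1$, $d=2$ and $d\ge3$ respectively. By (1.4), $1-L_0$ is then of order $\kappa^{-1/2}$.

**Remark 4.8.** Let $A$ have just two eigenvalues, with equal multiplicities. Exact cg ends after two steps. But $\chi\ge\kappa/2$, so in part (i) we have $L\ge1-8/\kappa$ for every $\varepsilon_2>0$.

**Remark 4.9.** In case (i), theorem 2.3(iii) gives the precision threshold. For large $n$ the residuals tend to zero if $\varepsilon_2^2(K-1)<2$, and to infinity if $\varepsilon_2^2(K-1)>2$. Here $K$ is comparable to $\chi$, which may be far smaller than $\kappa$.

## 5. The divergence of $r_i$ for the usual formulas

### 5.1. Introduction

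Most implementations use

$$a_i=\|r_i\|^2/(p_i,w_i),\qquad b_i=\|r_{i+1}\|^2/\|r_i\|^2. \tag{5.1}$$

Bollen left these formulas out of his analysis [3, remarks 2.2 and 2.8]. They impose $\theta_i=1$, so the term that removes entropy in lemma 3.4 is absent. We show that the residuals then diverge. In this chapter $A$ is a single matrix with extreme eigenvalues $\lambda_\pm$, and constants may depend on $A$ and on the error levels.

### 5.2. The growth of $r_i$

**Theorem 5.1.** Let $A$ be positive definite, of order $n\ge3$, and not a multiple of the identity. Let $0\le\varepsilon_1\le\lambda_-/2$ and $0<\varepsilon_2<1$. Use (5.1) in algorithm 2.1, with a regular start. Then with probability one

$$\lim_{k\to\infty}k^{-1}\log\|r_k\|=\gamma:=\mathbb E\log\|e_1+\varepsilon_2\zeta_0'\|>0 .$$

*Proof.* The number $\gamma$ is positive because $\log\|x\|$ is strictly subharmonic for $n\ge3$. With $y_i=p_i/\|r_i\|^2$ the algorithm reads

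$$\tilde r_{i+1}=r_i-\frac{w_i}{(y_i,w_i)},\qquad y_{i+1}=y_i+\frac{r_{i+1}}{\|r_{i+1}\|^2}. \tag{5.2}$$

Put

$$Z_i=\|r_i\|\|y_i\|,\qquad t_i=\|\tilde r_{i+1}\|\|y_i\|,\qquad d_i=(r_i,y_i)-1=(\tilde r_{i+1},y_i).$$

Then

$$d_{i+1}=d_i+\varepsilon_2t_i\big(\zeta_i',y_i/\|y_i\|\big),\qquad t_i\ge|d_i|,\qquad Z_i\ge|d_i|-1. \tag{5.3}$$

By induction $d_i\notin\{0,-1\}$ almost surely for $i\ge1$. So the algorithm never stops.

*Part I.* There is a $t_*>0$ such that, from every regular state, $\max(t_i,t_{i+1})\ge t_*$ with probability at least $c$.

Indeed, let $q=r_{i+1}/\|r_{i+1}\|$. Given $\tilde r_{i+1}$, it has a uniformly bounded density on the sphere. The eigenvectors of $A$ form a null set. So $\|q-Aq/(q,Aq)\|\ge h$ with probability at least $\frac12$, for a fixed $h>0$. Suppose that this occurs, that $t_i<t_*$, and that $\|\zeta_{i+1}\|\le t_*$. By (5.2), $\|r_{i+1}\|y_{i+1}=q+O(t_*)$, and so $t_{i+1}\ge h-Ct_*$. It suffices to take $t_*$ small.

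*Part II.* With a fixed positive probability, the inner product in (5.3) has the sign of $d_i$ and modulus at least $\frac12$. Then

$$|d_{i+1}|\ge|d_i|+\varepsilon_2t_i/2\ge(1+\varepsilon_2/2)|d_i| .$$

Together with part I, this shows that any prescribed level of $Z$ is reached with a positive probability that does not depend on the state.

*Part III.* The variables $X_i=\log(\|r_{i+1}\|/\|\tilde r_{i+1}\|)$ are bounded, independent and identically distributed, with mean $\gamma$. For large $Z_i$, (5.2) gives

$$\log\rho_i=X_i+O(1/Z_i),\qquad \log(Z_{i+1}/Z_i)=X_i+O(1/Z_i). \tag{5.4}$$

Above a fixed level, $\log Z_i$ therefore dominates a random walk with drift $\gamma/2$. Started high enough, it stays above that level and tends to infinity with probability at least $\frac12$.

So the conditional probability of $Z_k\to\infty$ is always at least a fixed positive number. By Lévy's zero–one law this event is almost sure. Now apply the strong law of large numbers to (5.4). □

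**Remark 5.2.** Errors in the scalars alone can also prevent convergence, for every positive definite $A$. Take $p_0=r_0$ and $0<\varepsilon<1$. Multiply $a_0$ by $1-\varepsilon$ and every $b_i$ by $1+\varepsilon$, and make no other errors. Then $d_1>0$ and $d_{i+1}=(1+\varepsilon)d_i$ for $i\ge1$. Hence $\sum1/Z_i<\infty$, and by (5.2) the residuals converge to a nonzero vector.

## 6. Final comments

### 6.1. Comparison with earlier results

The product errors in (2.1) have the form $Ep_i$ with $\|E\|\le\varepsilon_1$, as assumed by Bollen [3]. Among positive densities on $\Lambda$, the number $\chi$ can be arbitrarily close to $\kappa$. So theorem 4.6(ii), with $\varepsilon_2=0$, and (1.4) show that his error bounds cannot yield a factor below $1-4/\kappa$ for the infinite iteration, uniformly over matrices. This is so at every fixed error level, and also for $p_0=r_0$. His factor $1-2/(\kappa+1)$ has the right order.

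Crowder and Wolfe [6] and Powell [14] showed that exact iscg may converge only linearly. Knyazev and Lashuk [10] showed that variable preconditioning can reduce cg to the speed of steepest descent. In theorem 4.6 the perturbations are arbitrarily small and random.

Greenbaum [7], Musco, Musco and Sidford [13] and Chen [5] treat worst-case errors over a number of steps limited by the precision. Open questions in that theory are collected in [2, section 2.6]. Estimates of attainable accuracy such as [8] rely on the recursive residual becoming small. Chapter 5 shows that, for the usual formulas, the standard error bounds do not make it tend to zero.

Several ideas used here have earlier sources.

- Following the spectral measure of the residual by means of a monotone quantity goes back to Akaike [1].
- The lower bound for $g_i$ is a second-moment form of the inequalities between entropy and Fisher information in Stam [16].
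- The conserved quadratic form behind (4.5) is of the kind known for the discrete Neumann system [12].
- Rates governed by averaged condition numbers occur in the high-dimensional analysis of stochastic momentum methods with fixed parameters [11]. In cg the parameters are produced by the iteration, and showing that they settle is the main part of the proof.

### 6.2. The scope of the results

The errors in our model are independent and isotropic. We have not treated componentwise rounding. Theorem 4.6 does not cover errors in the update of $p_i$ or in the scalars, nor eigenvalues that stay beyond the ends of the support of $\mu$. All statements concern the recursive residual. The true residual is in general limited by the errors already made.

The proof uses compactness, so it gives no bound for the required order $n$ or for the time needed to approach equilibrium. When the errors have size $\varepsilon$ and $\rho_i$ is not small, (3.6) shows that only $O(\varepsilon^2)$ entropy is removed per step. This suggests a time of order $\varepsilon^{-2}$, so that the regime would be visible in practice only at low precision. We have not proved this estimate.
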